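# Reasoning over Hidden Ontologies with Nominals: The Computability Limits of Import-by-Query

Claude

*Autonomous unpublished manuscript*

## Abstract

An import-by-query algorithm decides whether a visible ontology $\mathcal K_v$ is consistent with a hidden TBox that it can reach only through an oracle. Cuenca Grau and Motik (2012) gave such algorithms for hidden TBoxes without nominals, and left open under which conditions nominals can be allowed. We show that no decidable condition is exact, and that no computable bound covers the cost in all cases where an algorithm exists. Our results concern ABox oracles and algorithms that, for a fixed $\mathcal K_v$, are correct for every hidden $\mathcal{ALCHOIQ}$ TBox.

For each counter machine we construct an HT-safe, but cyclic, $\mathcal{ALCIF}$ ontology that has such an algorithm if and only if the machine's halting set is decidable. It follows that the existence of an algorithm is $\Sigma^0_3$-complete. The construction also gives ontologies whose algorithms exist but need queries larger than any prescribed computable bound. It gives others that have no algorithm, although finitely many oracle answers always determine the result. Finally, we show that existence remains undecidable for visible ontologies that are both HT-safe and acyclic.

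## 1. Introduction

The owner of an ontology may want others to reuse its vocabulary without seeing its axioms. In the *import-by-query* framework (Cuenca Grau, Motik, & Kazakov, 2009; Cuenca Grau & Motik, 2012), the owner of a hidden TBox $\mathcal T_h$ publishes a signature $\Gamma$ and an oracle that tests ABoxes over $\Gamma$ for consistency with $\mathcal T_h$. A client who holds a visible knowledge base $\mathcal K_v$ then tries to decide the satisfiability of $\mathcal K_v\cup\mathcal T_h$ from the oracle's answers.

Cuenca Grau and Motik (2012) showed that this can be done in $\mathcal{ALCHIQ}$ when $\mathcal K_v$ is *HT-safe* and *acyclic*. They also showed that nominals in $\mathcal T_h$ make it impossible when $\mathcal K_v$ has only infinite models. They therefore excluded nominals and left the search for conditions that admit them to future work. The question matters because nominals belong to OWL, and a client cannot inspect $\mathcal T_h$ to see whether it uses them.

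Their nonexistence arguments follow one pattern. A hidden TBox is exhibited that has no *certificate*: any finite set of its oracle answers is shared by a second TBox for which the correct result is different. One might hope that a missing certificate is the only obstacle, that it can be recognized from $\mathcal K_v$, and that otherwise the cost stays within a few exponentials of ordinary reasoning. With hidden nominals, all three hopes fail.

Say that $\mathcal K_v$ *admits an algorithm* if some import-by-query algorithm based on ABox satisfiability oracles is correct for $\mathcal K_v$ and every hidden $\mathcal{ALCHOIQ}$ TBox. We prove the following results.

1. For each counter machine $M$ we construct an HT-safe $\mathcal{ALCIF}$ knowledge base $\mathcal K_M$ that admits an algorithm if and only if the halting set of $M$ is decidable (Theorem 4).

2. For $\mathcal K_M$, every hidden TBox has a certificate (Theorem 2). Hence an algorithm can fail to exist even though the logic is decidable and finitely many answers always settle the question (Corollary 1).

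3. For each computable function $f$, some $\mathcal K_M$ admits an algorithm, but every such algorithm asks a query of size greater than $f(e)$ on a certain hidden TBox of size $O(e)$, for all $e$ (Corollary 2). These hidden TBoxes contain no nominals. Under a promise that nominals are absent, one query with two assertions suffices for them (Theorem 3).

4. Deciding whether a visible knowledge base admits an algorithm is $\Sigma^0_3$-complete, and hardness holds for HT-safe $\mathcal{ALCIF}$ knowledge bases (Theorem 5).

5. The knowledge bases $\mathcal K_M$ are not acyclic. A variant of the construction shows that the problem is still undecidable for HT-safe and acyclic $\mathcal{ALCIF}$ knowledge bases (Theorem 6). Here the ban on hidden nominals is the only restriction of Cuenca Grau and Motik that has been lifted.

## 2. Preliminaries

This section fixes notation and states the known results that we use.

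### 2.1 Description Logics

We use the syntax and semantics of $\mathcal{ALCHOIQ}$ as given by Cuenca Grau and Motik (2012). Concepts are built from $\top$ and atomic concepts using $\neg$, $\sqcap$, and ${\geq}n\,R.C$, where $R$ may be an inverse role. The other constructors are abbreviations. A *nominal* is an atomic concept that is always interpreted as a singleton. A TBox consists of concept and role inclusions, and so it mentions no individuals. An ABox consists of assertions $C(a)$, $R(a,b)$, $\neg R(a,b)$, $a\approx b$, and $a\not\approx b$. Satisfiability of $\mathcal{ALCHOIQ}$ knowledge bases is decidable (Horrocks & Sattler, 2005). By $\mathcal{ALCIF}$ we mean $\mathcal{ALCI}$ extended with the concepts ${\leq}1\,R.\top$.

Symbols in the finite signature $\Gamma$ are *public*, and all others are *private*. A *$\Gamma$-structure* is an interpretation of the public symbols. It is *allowed by* a TBox $\mathcal T$ if it expands to a model of $\mathcal T$. Distances and connected components in a structure refer to the undirected graph of all its role edges. An ABox *holds in* a structure if some assignment of elements to its individuals makes all its assertions true.

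### 2.2 Oracles, Algorithms, and Certificates

A *query* is a nonempty connected $\mathcal{ALCHOIQ}$ ABox over $\Gamma$, where two individuals are linked if they occur together in any assertion. The *size* of a query is its number of symbols, with abbreviations expanded and numbers written in binary. Up to renaming individuals, there are finitely many queries of each size.

The *ABox satisfiability oracle* for $\mathcal T_h$ answers $\mathsf t$ on $Q$ if $\mathcal T_h\cup Q$ is satisfiable, that is, if $Q$ holds in some structure allowed by $\mathcal T_h$. Otherwise it answers $\mathsf f$. For this query language, ABox entailment oracles have the same power (Cuenca Grau & Motik, 2012, Theorem 1).

**Definition 1.** Let $\mathcal K_v$ and $\Gamma$ be given. A *hidden TBox* is an $\mathcal{ALCHOIQ}$ TBox that shares only public symbols with $\mathcal K_v$.

An *algorithm for* $\mathcal K_v$ is a possibly nondeterministic oracle Turing machine with the following property. With the oracle for any hidden TBox $\mathcal T_h$, it asks only well-formed queries, all its runs on $\mathcal K_v$ are finite, and some run accepts if and only if $\mathcal K_v\cup\mathcal T_h$ is satisfiable.

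A finite set of queries is a *certificate* for $\mathcal T_h$ if $\mathcal K_v\cup\mathcal T_h$ and $\mathcal K_v\cup\mathcal T_h'$ are equisatisfiable for every hidden TBox $\mathcal T_h'$ whose oracle gives the same answers on that set.

By König's lemma, an algorithm has finitely many runs for each hidden TBox. The following is Proposition 1 of Cuenca Grau and Motik (2012) in our terminology.

**Proposition 1.** *The queries occurring in the runs of an algorithm with the oracle for $\mathcal T_h$ form a certificate for $\mathcal T_h$.*

### 2.3 HT-Safety and Acyclicity

We need these two conditions only to classify our examples. As in Section 5 of Cuenca Grau and Motik (2012), each outermost quantified concept over $\Gamma$ is first replaced by a fresh public atomic concept. The TBox is then translated into HT-rules (Motik, Shearer, & Horrocks, 2009).

A private concept is *safe* if it occurs in a rule body together with a public role. The rules are *HT-safe* (their Definition 6) if two conditions hold:

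- both variables of each public role atom in a rule body also occur in safe concept atoms of that body; and
- after the safe concepts are replaced by $\bot$, every $\Gamma$-structure expands to a model of the rules.

*Acyclicity* (their Definition 7) refers to a datalog program obtained from the rules and the ABox. Head disjunctions become conjunctions, and a head atom $\exists R.A(x)$ becomes $R(x,v_A)\wedge A(v_A)\wedge\mathit{Succ}(x,v_A)$ for a constant $v_A$. Further rules derive public concept atoms and make all public roles equal, symmetric, and functional. A transitive predicate $\Gamma\text{-}\mathit{Desc}$ contains the $\mathit{Succ}$-pairs that are related by a public role. The knowledge base is acyclic if the program entails no atom $\Gamma\text{-}\mathit{Desc}(v_C,v_C)$.

### 2.4 Counter Machines

A *counter machine* $M$ has counters $1,\dots,k$ and finitely many states, including an initial state $q_0$ and a halting state $H\neq q_0$. Each state $q\neq H$ has either one transition $(q,\mathsf{inc}_i,q')$, or two transitions $(q,\mathsf{dec}_i,q')$ and $(q,\mathsf{zero}_i,q'')$ with $q'\neq q''$. The latter two are enabled when counter $i$ is positive and zero, respectively. On input $e$, counter 1 starts at $e$ and the others start at 0.

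We write $\mathrm{dom}(M)$ for the set of inputs on which $M$ halts, and $t_M(e)$ for the number of steps on such an input. From an index of a computably enumerable set one can compute a machine with that halting set (Minsky, 1967). Consequently, "$\mathrm{dom}(M)=\emptyset$" is $\Pi^0_1$-complete, and "$\mathrm{dom}(M)$ is decidable" is $\Sigma^0_3$-complete (Soare, 1987, Chapter IV).

## 3. Encoding Counter Machines in a Visible Ontology

We now construct $\mathcal K_M$. The structures of interest contain a path that starts with a stretch of blank elements, then loads an input, and then spells out a computation of $M$. Roughly, $\mathcal K_M$ accepts such a path unless it ends in a flawless halting computation that is longer than the total number of blank elements.

If $M$ halts on $e$, a long enough blank stretch therefore guarantees acceptance of a path with input $e$. How long is enough depends on the running time of $M$, and the oracle's answers will not reveal this number.

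### 3.1 Faults

Fix $M$. We add a *loading state* $L$ with transitions $(L,\mathsf{inc}_1,L)$ and $(L,\mathsf{skip},q_0)$, where $\mathsf{skip}$ changes no counter. Let $S$ be the resulting set of states. Note that a transition is determined by its source and target states.

The signature $\Gamma=\Gamma_M$ contains the following symbols, none of which is a nominal:

- the atomic concepts $O$, $B$ (blank), $Z$ (zero), and all $q\in S$;
- the roles $N$ (next), $D$ (decrement), and $C_i$ and $C_i'$ for $1\le i\le k$ (the current and the next value of counter $i$).

An *origin* is an element of $O\sqcap B$. A *walk* is a finite or infinite sequence of elements, possibly with repetitions, in which consecutive elements are related by $N$. Its *length* is its number of steps. An *$L$-walk* is a walk whose elements all belong to $L$.

**Definition 2.** A *check* has the form $G\Rightarrow E$ or $G\Rightarrow\mathsf{tri}(R_1,R_2,R_3)$, where $G$ and $E$ are concepts over $\Gamma$ and the $R_i$ are public roles. An element $x$ *violates* the first if $x\in(G\sqcap\neg E)^I$. It violates the second if $x\in G^I$ and $x$ has an $R_1$-successor $y$ and an $R_3$-successor $z$ with $\langle y,z\rangle\notin R_2^I$. An element is *faulty* if it violates a check in Table 1.

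**Table 1: The Checks for $M$.** Here $\mathsf{one}(R)$ abbreviates $\exists R.\top\sqcap{\leq}1\,R.\top$. Checks (c7)–(c10) are included for each transition $(q,op,q')$, with $G=q\sqcap\exists N.q'$.

| | Check | Range |
|---|---|---|
| (c1) | $q\sqcap q'\Rightarrow\bot$ | distinct $q,q'\in S\cup\{B\}$ |
| (c2) | $q\Rightarrow\mathsf{one}(N)$ | $q\in(S\cup\{B\})\setminus\{H\}$ |
| (c3) | $B\Rightarrow\forall N.(B\sqcup(L\sqcap\exists C_1.Z\sqcap\dots\sqcap\exists C_k.Z))$ | |
| (c4) | $q\Rightarrow\forall N.\bigsqcup\{q'\mid\text{some }(q,op,q')\text{ is a transition}\}$ | $q\in S$ |
| (c5) | $q\Rightarrow\mathsf{one}(C_i)$ | $q\in S$, all $i$ |
| (c6) | $q\Rightarrow\mathsf{one}(C_i')$ and $q\Rightarrow\mathsf{tri}(N,C_i,C_i')$ | $q\in S\setminus\{H\}$, all $i$ |
| (c7) | $G\Rightarrow\exists C_i'.(\neg Z\sqcap{\leq}1\,D.\top)$ and $G\Rightarrow\mathsf{tri}(C_i',D,C_i)$ | $op=\mathsf{inc}_i$ |
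| (c8) | $G\Rightarrow\exists C_i.\neg Z$ and $G\Rightarrow\mathsf{tri}(C_i,D,C_i')$ | $op=\mathsf{dec}_i$ |
| (c9) | $G\Rightarrow\exists C_i.Z$ | $op=\mathsf{zero}_i$ |
| (c10) | $G\Rightarrow\mathsf{tri}(N,C_i,C_i)$ | all $i$ with $op\notin\{\mathsf{inc}_i,\mathsf{dec}_i\}$ |

For $e\in\mathrm{dom}(M)$, let $\ell(e)=e+t_M(e)+2$. This counts the $e+1$ loading configurations and the $t_M(e)+1$ configurations of $M$.

**Lemma 1.** *Suppose a finite walk starts at an origin, contains no faulty element, and ends in an element without an $N$-successor. Then it ends in $H$. Moreover, for some $e\in\mathrm{dom}(M)$, it contains an $L$-walk of length $e$ and has exactly $\ell(e)$ positions outside $B$.*

*Proof.* By (c1), (c3), and (c4), each element of the walk has exactly one label in $S\cup\{B\}$. By (c2), the last label is $H$. The labels thus consist of a block of $B$s, then $e+1$ copies of $L$ for some $e\ge0$, and then a sequence of states from $q_0$ to $H$ that follows transitions of $M$.

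Give an element the *value* 0 if it is in $Z$. Give it the value $v+1$ if it is outside $Z$ and has exactly one $D$-successor, whose value is $v$. No element has two values. By (c5), each nonblank element of the walk has a unique $C_i$-successor. By (c3), these successors have value 0 at the first nonblank position.

Consider consecutive nonblank elements $x,x'$ with $C_i$-successors $c,c'$, where $c$ has value $v$. By (c2), $x'$ is the only $N$-successor of $x$. By (c6), $c'$ is the only $C_i'$-successor of $x$. Let $op$ be the operation determined by the labels of $x$ and $x'$.

- If $op=\mathsf{inc}_i$, then by (c7) $c'$ is outside $Z$ and $c$ is its only $D$-successor. So $c'$ has value $v+1$.
- If $op=\mathsf{dec}_i$, then by (c8) $v>0$ and $c'$ is the $D$-successor of $c$. So $c'$ has value $v-1$.
- Otherwise $c'=c$ by (c10). If $op=\mathsf{zero}_i$, then also $v=0$ by (c9).

By induction, the nonblank positions describe the loading of $e$ followed by the computation of $M$ on $e$, and this computation halts. □

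Conversely, each $e\in\mathrm{dom}(M)$ gives a finite structure $\mathsf{Run}_e$. Let $\ell=\ell(e)$. The structure has an $N$-path $z_1,\dots,z_\ell$, labeled with the states of the $\ell$ configurations. It also has elements $n_0,\dots,n_\ell$, with $Z=\{n_0\}$ and $D$-edges from $n_{v+1}$ to $n_v$. The $C_i$-successor of $z_j$ is $n_v$, where $v$ is the value of counter $i$ in configuration $j$. For $j<\ell$, the $C_i'$-successor of $z_j$ is the $C_i$-successor of $z_{j+1}$.

No element of $\mathsf{Run}_e$ is faulty. This remains true when an $N$-path of blank elements is put in front of $z_1$.

### 3.2 The Visible Knowledge Base

The knowledge base guesses a fault using private concepts. For each check $\gamma$ we take a private concept $V_\gamma$. We use axiom (1) if $\gamma$ is $G\Rightarrow E$, and axioms (2) if $\gamma$ is $G\Rightarrow\mathsf{tri}(R_1,R_2,R_3)$. Axiom (3) is included for each public role $R$.

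$$V_\gamma\sqsubseteq G\sqcap\neg E\tag{1}$$

$$V_\gamma\sqsubseteq G,\qquad V_\gamma\sqsubseteq\exists R_1.X_{R_2},\qquad V_\gamma\sqsubseteq\exists R_3.Y\tag{2}$$

$$X_R\sqsubseteq\forall R.\neg Y\tag{3}$$

Let $F=\bigsqcup_\gamma V_\gamma$. In a model of (1)–(3), every element of $F$ is faulty. Conversely, suppose $x$ violates $\gamma$. We obtain a model of (1)–(3) with $x$ in $F$ by setting $V_\gamma=\{x\}$ and, for a check of the second form, $X_{R_2}=\{y\}$ and $Y=\{z\}$. The other private concepts in (1)–(3) are left empty.

**Definition 3.** The knowledge base $\mathcal K_M$ consists of the assertion $W_0(a)$, axioms (1)–(3), and the following axioms, where the $W_i$ and $P$ are private.

$$W_0\sqsubseteq W_1\sqcup(O\sqcap B\sqcap(W_2\sqcup W_3))\tag{4}$$

$$W_1\sqsubseteq L\sqcap\exists N.W_1\tag{5}$$

$$W_2\sqsubseteq F\sqcup\exists N.W_2\tag{6}$$

$$W_3\sqsubseteq(H\sqcup\exists N.W_3)\sqcap(B\sqcup\exists P.B)\tag{7}$$

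$$\top\sqsubseteq{\leq}1\,P^-.\top\tag{8}$$

A $\Gamma$-structure $I$ is *good* if at least one of the following holds.

- **(G1)** $I$ contains an infinite $L$-walk.
- **(G2)** Some walk from an origin is infinite or ends in a faulty element.
- **(G3)** Some finite walk from an origin ends in $H$ and has at most $\sharp B^I$ distinct elements outside $B$.

**Lemma 2.** *For each hidden TBox $\mathcal T_h$, the union $\mathcal K_M\cup\mathcal T_h$ is satisfiable if and only if $\mathcal T_h$ allows a good structure.*

*Proof.* The two ontologies share only public symbols. It therefore suffices to show that a structure expands to a model of $\mathcal K_M$ exactly when it is good.

Consider a model of $\mathcal K_M$. If $a$ is in $W_1$, then (5) gives (G1). Otherwise $a$ is an origin in $W_2$ or $W_3$. In the first case, (6) gives (G2). In the second case, (7) gives a walk inside $W_3$ that is infinite or ends in $H$. An infinite walk gives (G2). For a walk that ends in $H$, axioms (7) and (8) give an injection of its nonblank elements into $B^I$, so (G3) holds.

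Conversely, take a walk witnessing (G$i$). Interpret $a$ as its first element, $W_0$ as the corresponding singleton, and $W_i$ as the set of its elements. If $i=2$ and the walk is finite, put its last element into $F$ as described above. If $i=3$, let $P$ be an injection of its nonblank elements into $B^I$. Leave all other private symbols empty. The result is a model of $\mathcal K_M$. □

**Proposition 2.** *$\mathcal K_M$ is an $\mathcal{ALCIF}$ knowledge base that is HT-safe with respect to $\Gamma_M$.*

*Proof.* Once the quantified concepts over $\Gamma$ have been replaced, public roles occur only in (3) and in existential restrictions on right-hand sides. The only rules with a public role in the body are thus
$$X_R(x)\wedge R(x,y)\wedge Y(y)\to\bot.$$
The safe concepts are $Y$ and the $X_R$, and both variables are guarded by them. Every $\Gamma$-structure expands to a model of the TBox in which all private symbols are empty. This model extends to the auxiliary concepts of the translation, and the safe concepts are empty in it. □

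## 4. A Lower Bound on the Size of Oracle Queries

We next exhibit small hidden TBoxes all of whose certificates reflect the running time of $M$. A *ray* is a structure with distinct elements $y_0,y_1,\dots$, all in $B$, with $y_0$ in $O$ and with $N$-edges from $y_i$ to $y_{i+1}$. It has no other labels or edges.

Let $L_0=L$ and $L_{j+1}=L\sqcap\exists N.L_j$, and let $U$ be a fresh private concept. The $\mathcal{ALCIF}$ TBox $\mathcal T_e$ contains the following axioms, for all $A\in S\cup\{Z\}$ and all public roles $R\neq N$.

$$O\sqsubseteq U\sqcap\forall N^-.\bot\qquad\quad U\sqsubseteq B\sqcap\exists N.U\sqcap{\leq}1\,N.\top\sqcap{\leq}1\,N^-.\top\tag{9}$$

$$U\sqsubseteq\neg A\qquad\quad U\sqsubseteq\forall R.\bot\sqcap\forall R^-.\bot\qquad\quad L_{e+1}\sqsubseteq\bot\tag{10}$$

For fixed $M$, the size of $\mathcal T_e$ is $O(e)$. A structure is allowed by $\mathcal T_e$ exactly when the component of each element of $O$ is a ray and there is no $L$-walk of length $e+1$. For the "if" direction, interpret $U$ as the union of the rays. A single ray is allowed and satisfies (G2), so $\mathcal K_M\cup\mathcal T_e$ is satisfiable.

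Nominals enter the lower bound only through the following standard observation.

**Lemma 3.** *For all finite $\Gamma$-structures $I_1,\dots,I_r$, some $\mathcal{ALCO}$ TBox with fresh private symbols allows exactly the structures isomorphic to one of them.*

*Proof.* Take a nominal $o_{i,x}$ for each element $x$ of each $I_i$. Let $E_{i,x}$ be the conjunction of the following concepts:

- $o_{i,x}$, and $\neg o_{i,y}$ for all $y\neq x$;
- the public atomic concepts and negated public atomic concepts that are true of $x$;
- for each public role $R$, the concepts $\exists R.o_{i,y}$ and $\forall R.\bigsqcup_y o_{i,y}$, where $y$ ranges over the $R$-successors of $x$.

With a further nominal $o$, a role $T$, and concepts $A_1,\dots,A_r$, the TBox consists of
$$\top\sqsubseteq\exists T.o,\qquad o\sqsubseteq A_1\sqcup\dots\sqcup A_r,\qquad\exists T.(o\sqcap A_i)\sqsubseteq\bigsqcup\nolimits_xE_{i,x}\quad(1\le i\le r).$$
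In any model, the element of $o$ lies in some $A_i$. Every element then satisfies some $E_{i,x}$, and sending $x$ to the element of $o_{i,x}$ is an isomorphism of $\Gamma$-structures.

Conversely, $I_i$ expands to a model. Set $o_{i,x}=\{x\}$, let $T$ be the full relation, let $A_i$ be the whole domain, and leave the other $A_j$ empty. The remaining nominals can be any singletons. □

The next lemma replaces the infinite rays in a model of a query by long finite paths that end in a flawless computation. Small queries cannot detect this change. The TBox $\mathcal T_e$ does allow such computations, provided that they are disconnected from the origins, and a small query cannot test whether they are.

**Lemma 4.** *Let $e\in\mathrm{dom}(M)$ and $s\ge1$ with $2^{5s^2}\le t_M(e)$. Let $Q$ be a query of size at most $s$ that is consistent with $\mathcal T_e$. Then there is a finite structure $I_Q$ such that*

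1. *$Q$ holds in $I_Q$;*
2. *$I_Q$ is not good; and*
3. *every query of size at most $s$ that holds in $I_Q$ is consistent with $\mathcal T_e$.*

The proof is given in Appendix A.

**Theorem 1.** *Let $e\in\mathrm{dom}(M)$ and $s\ge1$ with $2^{5s^2}\le t_M(e)$. For the visible knowledge base $\mathcal K_M$, no set of queries of size at most $s$ is a certificate for $\mathcal T_e$. Hence every algorithm for $\mathcal K_M$ asks a query of size greater than $s$ in some run with the oracle for $\mathcal T_e$.*

*Proof.* Up to renaming, finitely many queries $Q$ of size at most $s$ are consistent with $\mathcal T_e$. By Lemma 3, some hidden $\mathcal{ALCO}$ TBox $\mathcal T'$ allows exactly the corresponding structures $I_Q$.

By properties 1 and 3 of Lemma 4, the oracles for $\mathcal T_e$ and $\mathcal T'$ agree on all queries of size at most $s$. By property 2 and Lemma 2, $\mathcal K_M\cup\mathcal T'$ is unsatisfiable, whereas $\mathcal K_M\cup\mathcal T_e$ is satisfiable. The claim about algorithms follows from Proposition 1. □

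## 5. Import-by-Query Algorithms

Theorem 1 would say little if $\mathcal K_M$ never admitted an algorithm. In this section we show that knowledge of $\mathrm{dom}(M)$ is enough to handle *every* hidden TBox. We then show that this knowledge is not needed in the absence of nominals.

### 5.1 Hidden TBoxes with Nominals

We first need to bound the inputs that a hidden TBox can load. The tool is that a TBox which allows a sufficiently long path cannot prevent two of its edges from being exchanged.

**Lemma 5.** *For each $\mathcal{ALCHOIQ}$ TBox $\mathcal T$ there is a number $n$ with the following property. Let $I$ be a model of $\mathcal T$ with a walk $x_0,\dots,x_n$ of distinct elements. Then there are indices $i,j$ with $1\le i$ and $i+3\le j<n$, and a model $J$ of $\mathcal T$, such that*

1. *$J$ differs from $I$ only in edges that have both ends in $\{x_i,x_{i+1},x_j,x_{j+1}\}$; and*
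2. *$\langle x_i,x_{i+1}\rangle\notin N^J$ and $\langle x_j,x_{i+1}\rangle\in N^J$.*

The proof is given in Appendix B. Note that $x_{i+1},\dots,x_j,x_{i+1}$ is a closed walk in $J$.

Once the inputs are bounded, goodness can be expressed by finitely many queries.

**Lemma 6.** *From $g\ge1$ one can compute a finite set $\mathcal Q_g$ of queries with the following property. Suppose $I$ has no $L$-walk of length $n$, and $\ell(e)\le g$ for all $e\in\mathrm{dom}(M)$ with $e<n$. Then $I$ is good if and only if some query in $\mathcal Q_g$ holds in $I$.*

*Proof.* We claim that $I$ is good if and only if some walk from an origin

- (a) has length $2g$; or
- (b) has length less than $2g$ and ends in a faulty element; or
- (c) has length less than $2g$ and witnesses (G3).

Suppose $I$ is good. Condition (G1) is excluded by assumption. A witness for (G2) or (G3) either satisfies (b) or (c), or has a prefix that satisfies (a).

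Conversely, (b) and (c) clearly imply goodness. Suppose that (a) holds and (G2) fails. No walk from an origin is then infinite, so the walk in (a) extends to one whose last element has no $N$-successor. This walk contains no faulty element. Its elements are distinct, since a repetition would give an infinite walk. By Lemma 1, it ends in $H$ and has $\ell(e)$ nonblank elements for some $e\in\mathrm{dom}(M)$ with $e<n$. So it has at most $g$ nonblank elements and at least $g+1$ blank ones, and (G3) holds.

It remains to express (a)–(c) by queries. Let $\Pi_m$ consist of $O(a_0)$, $B(a_0)$, and $N(a_j,a_{j+1})$ for $0\le j<m$.

For (a), take $\Pi_{2g}$.

For (b), take $\Pi_m$ for each $m<2g$ and add the violation of one check. This is either $(G\sqcap\neg E)(a_m)$, or the four assertions $G(a_m)$, $R_1(a_m,b)$, $R_3(a_m,c)$, $\neg R_2(b,c)$.

For (c), take $\Pi_m\cup\{H(a_m),B(b_1),\dots,B(b_r)\}$ for each $m<2g$ and $r\le m+1$. Add one of $B(a_j)$ and $\neg B(a_j)$ for each $j$, and add the equalities and inequalities that describe a partition of all the individuals. Do this in every way in which the $b_i$ lie in different classes and the $a_j$ declared nonblank meet at most $r$ classes.

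All these ABoxes are connected. □

**Definition 4.** The *$M$-procedure* has access to the oracle for $\mathcal T_h$ and to a membership test for $\mathrm{dom}(M)$.

**Phase 1.** For $n=1,2,\dots$, let $\Lambda_n=\{L(a_j)\mid 0\le j\le n\}\cup\{N(a_j,a_{j+1})\mid 0\le j<n\}$. If the oracle answers $\mathsf t$ on $\Lambda_n\cup\{a_0\approx a_n\}$, accept. If it answers $\mathsf f$ on $\Lambda_n$, go to Phase 2 with this $n$.

**Phase 2.** Determine which $e<n$ belong to $\mathrm{dom}(M)$ and run $M$ on them. Let $g$ be the largest of the resulting numbers $\ell(e)$, or 1 if there are none. Accept if the oracle answers $\mathsf t$ on some query in $\mathcal Q_g$, and reject otherwise.

**Theorem 2.** *For each hidden TBox $\mathcal T_h$, the $M$-procedure terminates, and it accepts if and only if $\mathcal K_M\cup\mathcal T_h$ is satisfiable. In particular, for every $M$, each hidden TBox has a certificate.*

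*Proof.* If Phase 1 ran forever, $\mathcal T_h$ would allow $L$-walks of every length, but no closed $L$-walk of positive length. These walks would then consist of distinct elements, and Lemma 5 would produce a model with a closed $L$-walk. So Phase 1 ends.

If Phase 1 accepts, some allowed structure has a closed $L$-walk and therefore satisfies (G1). Otherwise no allowed structure has an $L$-walk of length $n$. By Lemma 6, Phase 2 then accepts exactly when some allowed structure is good. Correctness follows from Lemma 2.

Any hidden TBox that gives the same answers to the queries asked produces the same run. These queries therefore form a certificate. □

### 5.2 Hidden TBoxes without Nominals

The next theorem shows that the cyclic axioms of $\mathcal K_M$ are harmless on their own.

**Theorem 3.** *If the hidden TBox is required to be in $\mathcal{ALCHIQ}$, then a single deterministic import-by-query algorithm is correct for all $\mathcal K_M$. With the oracle for any $\mathcal T_e$, it asks only the query $\{O(a),B(a)\}$.*

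*Proof.* The algorithm asks $\{O(a),B(a)\}$ and accepts if the answer is $\mathsf t$. Otherwise it runs Phase 1, and it rejects instead of entering Phase 2.

Suppose the first answer is $\mathsf t$, as it is for $\mathcal T_e$. Models of $\mathcal{ALCHIQ}$ TBoxes are closed under disjoint unions, so some allowed structure has an origin and infinitely many blank elements. If (G2) fails there, then a maximal walk from the origin ends in $H$ by Lemma 1, and (G3) holds. Acceptance is thus correct.

Suppose the first answer is $\mathsf f$. Then an allowed structure is good exactly when it satisfies (G1). Phase 1 terminates, and it accepts exactly when some allowed structure satisfies (G1). □

## 6. Limitations of Importing Ontologies with Nominals

We now combine the two bounds. Section 6.1 deals with HT-safe knowledge bases, and Section 6.2 adds acyclicity.

### 6.1 HT-Safe Visible Ontologies

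**Theorem 4.** *$\mathcal K_M$ admits an algorithm if and only if $\mathrm{dom}(M)$ is decidable.*

*Proof.* If $\mathrm{dom}(M)$ is decidable, the $M$-procedure is an algorithm by Theorem 2.

Conversely, fix an algorithm for $\mathcal K_M$. Given $e$, we can simulate all its runs with the oracle for $\mathcal T_e$, because the oracle's answers are computable and the computation tree is finite. Let $s\ge1$ bound the sizes of the queries that occur. By Theorem 1, if $e\in\mathrm{dom}(M)$ then $t_M(e)<2^{5s^2}$. Running $M$ on $e$ for that many steps decides whether $e\in\mathrm{dom}(M)$. □

**Corollary 1.** *There is an HT-safe $\mathcal{ALCIF}$ knowledge base that admits no algorithm, although every hidden TBox has a certificate.*

*Proof.* Take $M$ with an undecidable halting set and apply Theorems 2 and 4. □

Thus the nonexistence of an algorithm cannot always be established by exhibiting a hidden TBox without a certificate.

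**Corollary 2.** *For each computable $f:\mathbb N\to\mathbb N$ there are an HT-safe $\mathcal{ALCIF}$ knowledge base $\mathcal K_v$ and hidden $\mathcal{ALCIF}$ TBoxes $\mathcal T_e$ of size $O(e)$ with the following properties. The knowledge base $\mathcal K_v$ admits a deterministic algorithm. For every $e$, every algorithm for $\mathcal K_v$ asks a query of size greater than $f(e)$ in some run with the oracle for $\mathcal T_e$.*

*Proof.* We may assume $f\ge1$. Let $M$ compute $2^{5f(e)^2}$ in a counter, count it down to zero, and halt. Then $\mathrm{dom}(M)=\mathbb N$ and $t_M(e)\ge2^{5f(e)^2}$. Apply Theorems 1 and 2. □

Since $\mathcal K_v$ is fixed and $f$ is arbitrary, this is a lower bound in terms of the combined size of both ontologies. By Theorem 3, the cost comes from the *possibility* of nominals: the hidden TBoxes on which it is paid contain none.

**Theorem 5.** *Given $\Gamma$ and an $\mathcal{ALCHOIQ}$ knowledge base $\mathcal K_v$, deciding whether $\mathcal K_v$ admits an algorithm is $\Sigma^0_3$-complete. Hardness holds for HT-safe $\mathcal{ALCIF}$ knowledge bases.*

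*Proof.* The pair $\Gamma_M,\mathcal K_M$ is computable from $M$, so hardness follows from Theorem 4 and Proposition 2.

For membership, $\mathcal K_v$ admits an algorithm if and only if *there is* a machine such that *for all* hidden TBoxes $\mathcal T_h$ *there is* a number $m$ for which the following holds. All runs stop within $m$ steps, all queries are well formed, and some run accepts exactly when $\mathcal K_v\cup\mathcal T_h$ is satisfiable. This last condition is decidable because $\mathcal{ALCHOIQ}$ is. □

In particular, every decidable sufficient condition for importing ontologies with nominals misses some HT-safe knowledge base that admits an algorithm. The same is true of every sufficient condition in $\Pi^0_3$.

### 6.2 HT-Safe and Acyclic Visible Ontologies

An acyclic knowledge base cannot follow an unbounded walk along a public role. It can, however, still guess a fault anywhere in the structure, and this is enough for undecidability.

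**Theorem 6.** *Deciding whether an HT-safe and acyclic $\mathcal{ALCIF}$ knowledge base admits an algorithm is $\Pi^0_1$-hard.*

*Proof.* Add a public role $N_2$ to $\Gamma_M$. Extend Table 1 with the check $O\sqcap B\Rightarrow\forall N^-.\bot$ and, for each $q\in S\cup\{B\}$, with the checks
$$q\Rightarrow{\leq}1\,N^-.\top,\qquad q\sqcap\exists N.\exists N.\top\Rightarrow\exists N_2.\top,\qquad q\Rightarrow\mathsf{tri}(N,N,N_2).$$
In this proof, faults, $F$, and axioms (1)–(3) refer to the extended table. Let $\mathcal K'_M$ consist of $W_0(a)$, axioms (1)–(3) and (8), and
$$W_0\sqsubseteq F\sqcup V_*,\quad V_*\sqsubseteq O,\quad V_*\sqsubseteq B,\quad V_*\sqsubseteq W_1,\quad V_*\sqsubseteq\forall P^-.\bot,\quad W_1\sqsubseteq\exists P.W_1.$$
An element of $V_*$ starts an infinite $P$-path without repetitions. A structure therefore expands to a model of $\mathcal K'_M$ exactly when it has a faulty element, or it is infinite and has an origin.

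*HT-safety and acyclicity.* HT-safety follows as in Proposition 2. For acyclicity, call $W_0$, $W_1$, $V_*$, and the $V_\gamma$ *triggers*. Every rule with a trigger or an existential restriction in its head has a trigger on the same variable in its body. The datalog program consequently has the following model with two elements $a$ and $v$:

- the constants $v_Y$ and $v_{X_R}$ denote $v$, and all other constants denote $a$;
- triggers hold only at $a$, and all other atomic concepts hold at both elements;
- each public role is $\{\langle a,v\rangle,\langle v,a\rangle\}$, and $P=\{\langle a,a\rangle\}$;
- $\mathit{Succ}=\{\langle a,a\rangle,\langle a,v\rangle\}$ and $\Gamma\text{-}\mathit{Desc}=\{\langle a,v\rangle\}$.

Since $\Gamma\text{-}\mathit{Desc}$ has no loop in this model, $\mathcal K'_M$ is acyclic. We now show that $\mathcal K'_M$ admits an algorithm if and only if $\mathrm{dom}(M)=\emptyset$.

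*Suppose $\mathrm{dom}(M)=\emptyset$.* Let $I$ be a model of a hidden TBox that has an origin and no faulty element. By Lemma 1, there is an infinite walk $x_0,x_1,\dots$ from the origin. Its elements have labels in $S\cup\{B\}$, and the checks on $N^-$ make them distinct. By (c2), (c4), and the checks on $N_2$, each $x_{h+2}$ is an $N_2$-successor of $x_h$.

Apply Lemma 5. In the resulting model, $x_{i-1}$ still has the $N$-successor $x_i$ and the $N_2$-successor $x_{i+1}$, but $\langle x_i,x_{i+1}\rangle$ is no longer an $N$-edge. So $x_{i-1}$ is faulty.

It follows that $\mathcal K'_M\cup\mathcal T_h$ is satisfiable exactly when $\mathcal T_h$ allows a faulty element. This can be decided with one query per check.

*Suppose $e\in\mathrm{dom}(M)$.* Let $I_1$ be $\mathsf{Run}_e$ with one origin put in front of $z_1$, and with $N_2$ interpreted as the composition of $N$ with itself. This structure has no faulty element.

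Let $\mathcal T$ allow exactly the structures obtained from $I_1$ by adding any number of isolated, unlabeled elements. In the notation of Lemma 3, we can take $\mathcal T=\{\top\sqsubseteq E_*\sqcup\bigsqcup_xE_{1,x}\}$. Here $E_*$ negates all $o_{1,x}$, all public atomic concepts, and $\exists R.\top$ for all public roles $R$. By Lemma 3, for each $s$ some TBox $\mathcal T^s$ allows exactly those of these structures that have at most $s$ added elements.

Isolated elements that interpret no individual can be deleted without affecting a query. The oracles for $\mathcal T$ and $\mathcal T^s$ thus agree on all queries of size at most $s$. However, $\mathcal K'_M\cup\mathcal T$ is satisfiable and $\mathcal K'_M\cup\mathcal T^s$ is not. So $\mathcal T$ has no certificate, and by Proposition 1 there is no algorithm. □

## 7. Related Work

The closest results are those of Cuenca Grau and Motik (2012). Their Theorem 4 uses hidden nominals to bound the size of the domain, and their Theorem 9 uses an inverse-functional role to prevent an infinite chain from folding into a cycle. We use both ideas, and the last part of the proof of Theorem 6 adapts their Theorem 4 directly. Their Theorem 14 shows that the number and the size of queries cannot both be polynomial in $|\Gamma|$. That bound concerns a different class of inputs, without nominals or shared roles. We know of no earlier lower bound for import-by-query that exceeds a prescribed computable function, and of no earlier nonexistence result in which all inputs have certificates.

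Nominals are known to make several modularity problems undecidable. Examples are conservative extensions in $\mathcal{ALCQIO}$ (Lutz, Walther, & Wolter, 2007) and safety for a signature with respect to $\mathcal{ALCO}$ (Cuenca Grau, Horrocks, Kazakov, & Sattler, 2008). From that work we take the ideas of describing a finite structure with nominals and of guessing a defect with private concepts. In those results, modularity itself is what cannot be decided. Our visible TBoxes are modular for a trivial reason, since they hold whenever their private symbols are empty.

Exchanging two edges to split off a cycle is familiar from proofs that connectivity is not in monadic NP (Fagin, Stockmeyer, & Vardi, 1995). Lemma 5 adapts this operation to number restrictions and private roles. Appendix A starts from a standard truncated unraveling.

Computability theory also compares access to a description with access to an oracle. Hoyrup (2015) gives properties of primitive recursive functions that are decidable from an index but not from an oracle, because finitely many values need not determine them. In Corollary 1, finitely many answers always determine the result. What cannot be computed is when enough answers have been seen.

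## 8. Conclusion

We have established limits on any extension of import-by-query with ABox oracles to arbitrary hidden $\mathcal{ALCHOIQ}$ TBoxes. No decidable condition describes exactly the visible ontologies that admit an algorithm, even among the HT-safe and acyclic ones. Among the HT-safe ones, the problem is $\Sigma^0_3$-complete, and no single computable function bounds the size of the queries required. A practical treatment of nominals must therefore settle for incomplete conditions, restrict the hidden TBox, or give the client more information.

Our quantitative bound concerns the size of queries rather than their number, and it uses cyclic visible ontologies. We do not know whether acyclicity restores an elementary bound whenever an algorithm exists. Nor do we know whether the problem in Theorem 6 belongs to $\Pi^0_1$.

## Appendix A. Proof of Lemma 4

Let $Q$ hold in a structure $I$ allowed by $\mathcal T_e$, and let $V$ be the set of elements assigned to its individuals. Then $\sharp V\le s$. The query has at most $s$ subconcepts, their quantifier depth is at most $s$, and all numbers in them are below $2^s$.

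### A.1 A Truncated Unraveling

For each element $x$ of $I$, choose a set $\mathsf{wit}(x)$ consisting of the following elements:

- for each subconcept ${\geq}n\,R.C$ of $Q$ that is true at $x$, $n$ distinct $R$-successors of $x$ in $C^I$;
- one $N$-successor of $x$, if there is any.

Then $\sharp\mathsf{wit}(x)+1\le s2^s+1\le4^s$.

The elements of the structure $J$ are the sequences $\sigma=x_0\cdots x_j$ with $j\le s$ such that $x_0\in V$, $x_1\notin V$, $x_{h+1}\in\mathsf{wit}(x_h)$, and $x_{h+2}\neq x_h$, whenever these entries exist. We call $j$ the *level* of $\sigma$ and set $\pi(\sigma)=x_j$. There are at most $m=s\,4^{s^2}$ sequences.

A sequence $\sigma$ belongs to the same atomic concepts as $\pi(\sigma)$. Two sequences are *adjacent* if both have level 0 (they may then be equal), or if one extends the other by a single entry. For each public role $R$, we put $\langle\sigma,\tau\rangle$ into $R^J$ if $\sigma$ and $\tau$ are adjacent and $\langle\pi(\sigma),\pi(\tau)\rangle\in R^I$. The conditions $x_1\notin V$ and $x_{h+2}\neq x_h$ give the following property.

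> (∗) The map $\pi$ is injective on the sequences adjacent to $\sigma$. If $\sigma$ has level less than $s$, their image contains $\mathsf{wit}(\pi(\sigma))$.

Let $J'$ be any structure obtained from $J$ by adding new elements, and by adding edges each of whose ends is new or has level $s$. We claim that $Q$ holds in $J'$. To prove this, we show by induction on subconcepts $C$ of $Q$ that
$$\sigma\in C^{J'}\iff\pi(\sigma)\in C^I$$
whenever $\sigma$ has level $j$ and $C$ has depth at most $s-j$.

The atomic and Boolean cases are immediate. Let $C$ be ${\geq}n\,R.C'$. Then $j<s$, so the $R$-successors of $\sigma$ in $J'$ are adjacent sequences. These have level at most $j+1$, and the induction hypothesis for $C'$ applies to them. By (∗), $\pi$ injects the $R$-successors of $\sigma$ in $C'$ into those of $\pi(\sigma)$. If $C$ is true at $\pi(\sigma)$, the image contains the $n$ chosen witnesses. This gives both directions.

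The sequences of level 0 induce a copy of the substructure of $I$ on $V$. So all assertions of $Q$ are preserved, which proves the claim.

### A.2 Attaching Computations

Consider an element $\sigma\in O^J$. The map $\pi$ sends its component into a ray. By (∗), each element of this component has at most one $N$-successor and at most one $N$-predecessor. There are no other edges in the component, and $\sigma$ has no predecessor. The component is thus a copy of a finite initial segment of a ray. Its last element has level $s$, since at a lower level (∗) would give it an $N$-successor.

Let $p=2s^2+s+1$. We obtain $I_Q$ by extending each such segment with an $N$-path of $p$ new elements labeled only by $B$, followed by an $N$-edge to $z_1$ in a new copy of $\mathsf{Run}_e$. We now verify the three properties.

*Property 1.* This is the claim from Section A.1.

*Property 2.* Each $L$-walk of $I_Q$ lies within $J$ or within a copy of $\mathsf{Run}_e$. In the first case, $\pi$ maps it to an $L$-walk of $I$. In both cases its length is at most $e$, so (G1) fails.

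Each walk from an origin is a prefix of one of the extended paths. These paths are finite and contain no faulty element, so (G2) fails.

A walk from an origin that ends in $H$ has $\ell(e)$ distinct nonblank elements. On the other hand,
$$\sharp B^{I_Q}\le m(p+1)=s(2s^2+s+2)\,4^{s^2}\le8^{s^2}4^{s^2}=2^{5s^2}\le t_M(e)<\ell(e).$$
So (G3) fails too.

*Property 3.* Let a query $Q'$ of size at most $s$ hold in $I_Q$, and call the elements assigned to its individuals *named*. Consider one of the added paths of $p$ blank elements. Each of its edges is a bridge, so the distance between two of its elements is their distance along the path. A named element is therefore within distance $s$ of at most $2s+1$ of them. Since $p>s(2s+1)$, some element $y$ of the path is at distance greater than $s$ from all named elements.

Delete the $N$-edge leaving $y$, and attach a new infinite $N$-path of blank elements to $y$ instead. Do this for each added path. The substructure induced by the elements within distance $s$ of a named element does not change. The concepts of $Q'$ have depth at most $s$, so $Q'$ still holds.

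In the new structure, the component of each element of $O$ is a ray, and there is no $L$-walk of length $e+1$. The structure is thus allowed by $\mathcal T_e$, and $Q'$ is consistent with $\mathcal T_e$. □

## Appendix B. Proof of Lemma 5

The *type* of an element is the set of subconcepts of $\mathcal T$ that are true at it. Let $\mathcal R$ contain $N$, the atomic roles of $\mathcal T$, and the inverses of all these. Define
$$\mathsf{link}_I(x,y)=\{R\in\mathcal R\mid\langle x,y\rangle\in R^I\}.$$
This set determines $\mathsf{link}_I(y,x)$.

Let $b$ be the sum of the numbers $c$ over all subconcepts ${\geq}c\,R.C$ of $\mathcal T$. For each element $x$, choose a set $\mathsf{wit}(x)$ of at most $b$ elements that contains $c$ witnesses for each such subconcept true at $x$.

Color each positive multiple $i<n$ of 3 with the type of $x_i$, the type of $x_{i+1}$, and $\mathsf{link}_I(x_i,x_{i+1})$. The number of colors depends only on $\mathcal T$. We choose $n$ so large that $r=4b+2$ indices must share a color, and we let $\lambda$ be their common link.

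Among these indices, say that $i$ *touches* $j$ if $\mathsf{wit}(x_i)\cup\mathsf{wit}(x_{i+1})$ contains $x_j$ or $x_{j+1}$. Each index touches at most $2b$ others, and $r(r-1)/2>2br$. So there are indices $i<j$ neither of which touches the other. They satisfy $i+3\le j$.

Define $J$ by
$$\mathsf{link}_J(x_i,x_{i+1})=\mathsf{link}_J(x_j,x_{j+1})=\emptyset,\qquad\mathsf{link}_J(x_i,x_{j+1})=\mathsf{link}_J(x_j,x_{i+1})=\lambda,$$
with the reversed pairs changed accordingly and everything else as in $I$. Since $N\in\lambda$, conditions 1 and 2 of the lemma hold. Nominals are still singletons. Role inclusions still hold, because every link of $J$ is empty or is a link of $I$.

It remains to show that $C^J=C^I$ for each subconcept $C$ of $\mathcal T$. We use induction on $C$. The only nontrivial case is a concept ${\geq}c\,R.C'$ at one of the four affected elements $x$. Let $y$ be the partner that $x$ loses and $y'$ the partner that it gains. For example, $y=x_{i+1}$ and $y'=x_{j+1}$ when $x=x_i$. In all four cases,

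- $y$ and $y'$ have the same type in $I$;
- $\mathsf{link}_J(x,y')=\mathsf{link}_I(x,y)$ and $\mathsf{link}_J(x,y)=\emptyset$; and
- $y'\notin\mathsf{wit}(x)$.

By the induction hypothesis, $C'$ has the same extension in $I$ and $J$. Replacing $y'$ by $y$ injects the $R$-successors of $x$ in $J$ that satisfy $C'$ into those in $I$. So if the restriction holds at $x$ in $J$, it holds in $I$.

Conversely, suppose it holds at $x$ in $I$. The $c$ chosen witnesses do not include $y'$. Replacing $y$ by $y'$ among them gives $c$ distinct witnesses in $J$. Hence $J$ is a model of $\mathcal T$. □
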